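\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{con}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{\bf Convergence of ECM for Over-specified Tensor Mixtures with Unknown Heterogeneous Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We analyze the expectation conditional maximization (ECM) algorithm for a mixture of order-$M$ tensor normal distributions that is fitted with more components than there are clusters. The number of components is arbitrary but fixed. The weights, the low-rank means and the cluster-specific separable covariances are all estimated, without sample splitting. We assume bounded precision spectra, true weights bounded below, and squared separation of logarithmic order. For $M\ge2$ we also assume that every mode has at least polylogarithmically many fibers, and that each true mean is either zero or a well-conditioned tensor of the fitted rank with at least polylogarithmic norm.

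Start from any point whose average log-likelihood is within a logarithmic amount of that of the truth. For $M\ge2$, the squared Hellinger error after $t$ iterations is then at most $t^{-2}+q/n$ up to logarithmic factors, where $q$ is the sum of the squared mode dimensions. The fitted components collapse onto the true ones at the rate $t^{-1/2}+(q/n)^{1/4}$. For ordinary Gaussian mixtures ($M=1$), the squared Hellinger bound is $t^{-1}+q/n$. For vectors, and for tensors with zero true means, convergence is global. It holds from every starting point if there is one cluster, and from randomly chosen observations under a stronger separation condition.
\end{abstract}
\noindent Keywords: expectation conditional maximization; Ornstein--Uhlenbeck flow; over-specification; separable covariance; tensor clustering.

\section{Introduction}

Samples of arrays arise in imaging, network studies and recommendation, and they often come from several subpopulations. Cai, Zhang and Sun \cite{CZS} model such data by a mixture of tensor normal distributions in which each cluster has its own low-rank mean and its own separable covariance. The M-step for this model is itself non-convex, so they fit it by an ECM algorithm \cite{MR}. They give a local convergence analysis when the number of clusters is known.

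That number is rarely known, and the usual response is to fit too many components. Does the algorithm then converge to the true distribution, or can the spare components settle on clusters that do not exist? The contraction arguments used for correctly specified models \cite{BWY,CZS} do not apply, because the Fisher information is singular. Section 5 of \cite{CZS} treats one case: a centered population is fitted by two components with opposite rank-one means, known weights and a known isotropic covariance.

The vector literature has similar restrictions. For the symmetric two-component fit, EM needs about $\sqrt{n/d}$ steps to reach error $(d/n)^{1/4}$ \cite{D1,WZ}. If a common variance is also estimated in dimension one, these orders become $n^{3/4}$ and $n^{-1/8}$ \cite{D2}. With more components the closest results are those of Xu, Fazel and Du \cite{XFD} and Zhou et al.\ \cite{ZXFD}. They prove global convergence of gradient EM with known identity covariances, respectively for a single true Gaussian and for clusters separated by order $\sqrt d$. The latter separation is nearly necessary for that algorithm under random initialization \cite{ZZ}. Special configurations of the means are studied in \cite{ALP}, and population EM in dimension one in \cite{Uni}. To our knowledge, no convergence rate is available for an over-specified fit with a general number of components and unknown, unequal covariances, even for vectors. In that setting a spread of the means can imitate a change of covariance, and the estimation rate of the mixing measure deteriorates as components are added \cite{HN}.

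This paper gives such a theory for the heterogeneous tensor mixture model, without sparsity penalties. Under the conditions summarized in the abstract and stated in Section~\ref{sec:theory}, there are three conclusions. First, the iterates reach the parametric Hellinger rate, up to logarithms, from every starting point with a reasonable likelihood. It is enough that each cluster has one initial component of non-negligible weight near it. The other components can be anywhere. Second, for matrices and higher-order tensors, unknown covariances do not cause the additional slowdown seen for vectors. The exponents of the known-covariance, two-component example hold for every fixed number of components. Third, for vectors and for tensors with zero true means, the starting point can be arbitrary when there is one cluster, and can be drawn from the data when the clusters are far apart.

The proof constructs an explicit ascent direction. We let each fitted component follow the Ornstein--Uhlenbeck flow toward its nearest true cluster. This raises the likelihood at a rate given by a Fisher divergence. The flow preserves neither separability nor low rank, but the part of it that leaves the model is negligible.

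Section~\ref{sec:model} describes the model and Section~\ref{sec:est} the algorithm. Section~\ref{sec:theory} gives the main theorem, Section~\ref{sec:global} the global results, and Section~\ref{sec:disc} a discussion. All proofs are in the supplement.

\section{Model and problem}\label{sec:model}

\subsection{Notation and tensor algebra}
We identify $\R^{d_1\times\cdots\times d_M}$ with $\R^d$ and put
\[
d=\prod_m d_m,\qquad q=\sum_m d_m^2,\qquad \eta=\Big\{\Big(1+\sum_m d_m\Big)\Big/d\Big\}^{1/2}.
\]
The outer product, mode-$m$ product and mode-$m$ unfolding are written $\circ$, $\times_m$ and $X_{(m)}$. The norm $\|\cdot\|$ is Euclidean for tensors and spectral for matrices acting on them, and $\|\cdot\|_F$ is the Frobenius norm. A tensor has rank at most $R$ if it equals $\sum_{r\le R}\beta_{r,1}\circ\cdots\circ\beta_{r,M}$ for some vectors $\beta_{r,m}$. A precision matrix is separable if $\Omega=\bigotimes_m\Omega_m$ with positive definite $\Omega_m\in\R^{d_m\times d_m}$. We write $\Omega_{-m}$ for the product without the $m$th factor. When $M=1$, neither notion is a restriction.

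\subsection{Over-specified heterogeneous tensor mixtures}
We observe independent tensors $X_1,\dots,X_n$, with unobserved labels $Z_i$, from
\[
p^*=\sum_{j=1}^{K^*}\pi_j^*f_j^*,\qquad f_j^*=N\big(U_j^*,(\Omega_j^*)^{-1}\big),\qquad \Omega_j^*=\bigotimes_m\Omega^*_{j,m}.
\]
Fix $\phi\ge1$ and put $\kappa=2(2\phi^3)^M$. A component $f=N(U,\Omega^{-1})$ is \emph{admissible} if $U$ has rank at most $R$, $\Omega$ is separable with spectrum in $[1/\kappa,\kappa]$, and each $\Omega_m$ has condition number at most $2\phi^2$. Spectral constraints are the standard way of keeping a heteroscedastic mixture likelihood bounded \cite{Hat}. We fit
\[
p_\Theta=\sum_{k=1}^K\pi_kf_k,\qquad K\ge K^*,
\]
where $\Theta=(\pi_k,f_k)_{k\le K}$ has positive weights and admissible components.

The distance between components and the separation of the truth are
\[
\D(f,f')^2=\|U-U'\|^2+\|\Omega-\Omega'\|_F^2,\qquad \Delta=\min_{j\ne j'}\D(f_j^*,f_{j'}^*),
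\]
with $\Delta=\infty$ if $K^*=1$. On admissible components $\D^2$ is equivalent to the Kullback--Leibler divergence. Clusters may differ only in their covariances. Let $j(k)$ index a true component nearest to $f_k$, and let $\delta_k=\D(f_k,f^*_{j(k)})$. The Hellinger error and the likelihood deficit are
\[
H(\Theta)^2=\int(\sqrt{p_\Theta}-\sqrt{p^*})^2,\qquad F(\Theta)=\frac1n\sum_{i=1}^n\log\frac{p^*(X_i)}{p_\Theta(X_i)} .
\]

\section{ECM estimation}\label{sec:est}
One iteration maps $\Theta$ to $\Theta^+$ as follows.

\medskip\noindent\textbf{E-step.} Compute
\[
\tau_k(x)=\frac{\pi_kf_k(x)}{p_\Theta(x)},\qquad \pi_k^+=\frac1n\sum_i\tau_k(X_i),\qquad Q_k(f)=\frac1{n\pi_k^+}\sum_i\tau_k(X_i)\log f(X_i).
\]
\textbf{CM-steps.} For each $k$, start from $f_k$ and make one sweep of $2M$ steps.
\begin{enumerate}
\item For $m=1,\dots,M$, maximize $Q_k$ over $(\beta_{1,m},\dots,\beta_{R,m})$. This projects the weighted sample mean onto a linear space of tensors, in the inner product given by $\Omega$. Any maximizing factors may be kept.
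\item For $m=1,\dots,M$, maximize $Q_k$ over those $\Omega_m$ that keep the component admissible. This is a convex problem. Its solution is $S^{-1}$ whenever that choice is admissible, where
\begin{equation}\label{eq:S}
S=\frac{d_m}{d\,n\pi_k^+}\sum_i\tau_k(X_i)\,(X_i-U)_{(m)}\,\Omega_{-m}\,(X_i-U)_{(m)}^\top .
\end{equation}
\end{enumerate}
Call the result $f_k^+$, and let $G_k=Q_k(f_k^+)-Q_k(f_k)\ge0$. The usual EM inequality reads
\begin{equation}\label{eq:gain}
F(\Theta)-F(\Theta^+)\ \ge\ \KL(\pi^+\|\pi)+\sum_k\pi_k^+G_k .
\end{equation}
The iterates are denoted $\Theta^{(0)},\Theta^{(1)},\dots$, and all of them use the whole sample.

\medskip\noindent\textbf{Relation to existing algorithms.} This is the algorithm of \cite{CZS} without penalties, with the spectral constraint, and with the $R$ vectors of a mode updated together. For $M=1$ the sweep maximizes $Q_k$ exactly, so it is ordinary EM under the spectral constraint. No component is pruned or restarted.

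\section{Theoretical analysis}\label{sec:theory}
Let $L$ be any number with $L\ge\log(nd)$; the main case is $L=\log(nd)$. Throughout, $\alpha_0$ is a sufficiently large universal exponent, and $C_0$ is a sufficiently large constant depending only on $(K,M,R,\phi)$.

\begin{con}\label{c1}
For all $j$ and $m$, we have $\pi_j^*\ge1/\phi$ and $\|U_j^*\|\le e^L$, and the spectrum of $\Omega^*_{j,m}$ lies in $[1/\phi,\phi]$. If $M\ge2$, each $U_j^*$ is either zero or equal to $\sum_{r\le R}\omega_{r}\beta_{r,1}\circ\cdots\circ\beta_{r,M}$, where the $\beta_{r,m}$ are unit vectors, $0<\max_r\omega_r\le\phi\min_r\omega_r$, and each matrix $(\beta_{1,m},\dots,\beta_{R,m})$ has $R$th singular value at least $1/\phi$.
\end{con}

\begin{con}\label{c2}
The separation satisfies $\Delta^2\ge C_0L$.
\end{con}

\begin{con}\label{c3}
The sample size satisfies $n\ge C_0qL$. If $M\ge2$, then also
\[
\zeta:=\eta+\max_{j:\,U_j^*\ne0}\|U_j^*\|^{-1}\le (C_0L^{\alpha_0})^{-1},
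\]
where an empty maximum is zero.
\end{con}

The bound on $\eta$ asks that each mode has at least polylogarithmically many fibers. A matrix with two sufficiently long sides qualifies.

\subsection{Convergence with any number of components}
Put $\nu=1$ if $M=1$ and $\nu=2$ if $M\ge2$.

\begin{thm}\label{thm1}
Suppose Conditions \ref{c1}--\ref{c3} hold. With probability at least $1-1/n$, the following holds simultaneously for all starting points with $F(\Theta^{(0)})\le L$ and all $t\ge1$. The quantities $\pi_k,\tau_k,\delta_k,j(k)$ refer to $\Theta^{(t)}$.
\begin{enumerate}
\item[(i)] The density and the cluster weights satisfy
\[
H(\Theta^{(t)})^2+\max_j\Big(\sum_{k:\,j(k)=j}\pi_k-\pi_j^*\Big)^2\le C_0L^{\alpha_0}\Big(\underbrace{t^{-\nu}}_{\text{computational error}}+\underbrace{q/n}_{\text{statistical error}}\Big).
\]
\item[(ii)] If $M\ge2$, the components satisfy
\[
\sum_{k=1}^K\pi_k\min(\delta_k^2,1)\le C_0L^{\alpha_0}\Big(\frac1t+\sqrt{\frac qn}\Big).
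\]
\item[(iii)] If $\hat k_i$ maximizes $\tau_k(X_i)$, then $j(\hat k_i)\ne Z_i$ for a fraction at most $C_0Lq/n$ of the observations.
\end{enumerate}
\end{thm}

\textit{Statistical error.} The term $q/n$ is the parametric rate. It cannot be improved even for a single tensor normal distribution \cite{FORW}. Letting $t\to\infty$ shows that every fixed point with deficit at most $L$ attains it up to logarithms.

\textit{The role of separability.} For $M\ge2$, about $\sqrt{n/q}$ iterations bring each component of non-vanishing weight within about $(q/n)^{1/4}$ of a true one. These are the exponents found in \cite{CZS,D1} for two components with known covariance. The dimension is now $q$ because covariances are estimated. The slower rates for vectors in \cite{D2,HN} explain why (ii) is stated only for $M\ge2$.

\textit{Initialization.} By Lemma~\ref{l:loc}(a), the deficit is at most a constant times
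\[
\Lambda(\Theta)=1+\max_j\min_k\big\{\D(f_k,f_j^*)^2+\log(1/\pi_k)\big\}.
\]
So the hypothesis restricts only one initial component per cluster.

The collapse of the spare components also identifies the number of clusters.

\begin{cor}\label{cor}
In Theorem~\ref{thm1}, let $M\ge2$ and suppose the bound in (ii) is at most $1/(8K\phi)$. Discard the components of $\Theta^{(t)}$ with weight below $1/(2K\phi)$, and group those at distance at most $1$ from each other. Keep one component per group, give them equal weights, and run $s\ge1$ more iterations. With probability at least $1-2/n$, there are exactly $K^*$ groups, the map $k\mapsto j(k)$ is a bijection for the final components, and
\[
\max_k\min(\delta_k^2,1)\le C_0L^{\alpha_0}(s^{-2}+q/n).
\]
\end{cor}

\subsection{Proof outline and key technical challenges}
Suppose for the moment that $p^*=N(0,I)$. Let $r=p_\Theta/p^*$, and let $\cL=\tr\nabla^2-\langle x,\nabla\rangle$ be the Ornstein--Uhlenbeck generator. Its flow maps Gaussians to Gaussians. If $\psi_k$ is the score of $f_k$ along the flow, then
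\[
\sum_k\tau_k\psi_k=\cL r/r,\qquad \E(\cL r/r)=\E\|\nabla\log r\|^2 .
\]
For known identity covariances this is the Stein identity used in \cite{XFD}; see also \cite{CSXZ}. The mixture need not satisfy a good logarithmic Sobolev inequality, but each component does \cite{Gross}. The standard entropy decomposition leaves a term involving the weights, which the weight update in \eqref{eq:gain} pays for.

Two difficulties remain. The first is that the empirical average of $\cL r/r$ must be accurate relative to $H$, although the parameters need not be close to the truth at that scale. Lemma~\ref{l:der} bounds $\cL r/r$ and $\nabla^2r/r$ by $H$, with no dependence on the dimension. Bounds of this kind for the gradient of a location mixture appear in \cite{JZ,SG}. Our proof uses analyticity along a Gaussian rotation.

The second difficulty is that the flow leaves the model. Write $f_k/p^*=e^{u_k}$ and $\Omega_k=I+A_k$. Then
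\[
\nabla^2r/r=\sum_k\tau_k\nabla u_k\nabla u_k^\top-\sum_k\tau_kA_k .
\]
The first matrix has rank at most $K$. For $M\ge2$ the second is nearly a Kronecker sum, whose spectral norm is much smaller than its Frobenius norm. The two cannot cancel, so $\sum_k\tau_k\delta_k^2$ is of order at most $H$. This gives (ii). It also shows that the part of the flow that leaves the model costs only about $\zeta H^2$.

\section{Global convergence}\label{sec:global}
For vectors, and for tensor clusters that differ in their covariances, the admissible set of starting points is much larger.

\begin{thm}\label{thm2}
Suppose Conditions \ref{c1}--\ref{c3} hold, and either $M=1$ or all $U_j^*$ are zero. With probability at least $1-1/n$, conclusions (i)--(iii) of Theorem~\ref{thm1} hold for all $t\ge3$ and all starting points with $F(\Theta^{(0)})\le\Delta^2/C_0$. In particular, if $K^*=1$ they hold for every starting point.
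\end{thm}

The means are still estimated in this theorem. The case $K^*=1$ is the over-specified problem of \cite[Section 5.1]{CZS}, now with any fixed $K$ and $R$ and with unknown weights and covariances.

The order $\Delta^2$ cannot be enlarged. If $K^*=2$ and all components start at $f_1^*$, the deficit is $O(\Delta^2)$ and the components remain identical forever.

Next we start from the data. Seeding EM with surplus observations goes back to Dasgupta and Schulman \cite{DS}. Give the $K$ components equal weights, and build the $k$th from $X_k$. If $M=1$, use $N(X_k,I)$. If $M\ge2$, use any mean of rank at most $R$ and norm at most one, with covariance
\[
\Big(\frac{\|X_k\|^2}{d}\Big)^{1-M}\bigotimes_m\frac{d_m}{d}(X_k)_{(m)}(X_k)_{(m)}^\top ,
\]
replaced by $I$ if it is not admissible.

\begin{thm}\label{thm3}
Suppose Conditions \ref{c1}--\ref{c3} hold, together with one of the following:
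\begin{enumerate}
\item[(a)] $M=1$ and $\Delta^2\ge C_0^2(d+L)$;
\item[(b)] $M\ge2$, all $U_j^*$ are zero, and $\min(d,\Delta^2)\ge C_0^2\,qL$.
\end{enumerate}
From the start above, conclusions (i)--(iii) of Theorem~\ref{thm1} hold for all $t\ge3$ with probability at least $1-K^*(1-\min_j\pi_j^*)^K-2/n$.
\end{thm}

Part (a) has the $\sqrt d$ separation of \cite{ZXFD}, apart from the term $L$, and applies to EM with unknown unequal covariances. In part (b), consider $d_1\times d_1\times d_1$ arrays. It suffices that the precision matrices differ by order $\sqrt{L/d_1}$ in relative Frobenius norm.

\section{Discussion}\label{sec:disc}
Under our conditions, spare components slow ECM down polynomially and do not produce false clusters. Several restrictions remain. We have not optimized the logarithmic powers or tracked the dependence on $K$. There is no sparsity, so the sample size must exceed $\sum_md_m^2$. The clusters must be separated. For $M\ge2$, a nonzero true mean must have the fitted rank, and for such means we prove only the local result, Theorem~\ref{thm1}. Overlapping clusters, weak nonzero means and penalized updates are left open.

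\newpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\noindent Constants $c,C>0$ depend only on $(K,M,R,\phi)$ and may change between lines. We write $a\precsim b$ if $a\le CL^\alpha b$ for a universal $\alpha$. None of these constants depends on $C_0$ or $\alpha_0$, which are chosen last. Put $\epsilon^2=qL/n$. Then $e^{-L}\le\epsilon^2\le1/C_0$ and $L\ge\log C_0$.

We write $\E^*$, $\E_j$ and $\E_n$ for expectation under the law of $(X,Z)$, under $f_j^*$, and under the empirical measure. The $L^2$ norms for the first two are $\|\cdot\|_*$ and $\|\cdot\|_j$. A quadratic is a polynomial of degree at most two.

\section{Technical lemmas}

\subsection{Supporting lemmas}

\begin{lemma}\label{l:gauss}
Let $f,f'$ be Gaussian densities with precision spectra in $[1/\kappa,\kappa]$. Put $\delta=\D(f,f')$ and $a=1/(2\kappa^2)$. Then
\[
\E_f(f'/f)^{1/2}\le e^{-c\delta^2},\qquad \E_f(f/f')^a\le e^{C\delta^2},\qquad c\delta^2\le\mathrm{Var}_f\log(f'/f)\le C\delta^2 ,
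\]
and $c\delta^2\le\KL(f\|f')\le C\delta^2$. If $\psi$ is a quadratic with $\E_f\psi^2\le1$, then $\E_fe^{c|\psi|}\le2$ and $\E_{f'}e^{c|\psi|}\le2e^{C\delta^2}$.
\end{lemma}

\begin{lemma}\label{l:geom}
Let $M\ge2$.
\begin{enumerate}
\item[(a)] If $T=\sum_mT_m$ and $T_m$ acts only on mode $m$, then $\|T\|\le\eta\|T\|_F$.
\item[(b)] Let $\Omega=I+A$ be separable with $\|A\|_F^2\le d/4$. Then $A=\sum_mA_m+A'$, where $A_m$ is symmetric, acts only on mode $m$ and commutes with $\Omega_m$, and
\[
\|A_m\|_F\le\|A\|_F,\qquad \|A'\|_F\le C\eta\|A\|_F^2 .
\]
\item[(c)] Let $U^*\ne0$ be as in Condition~\ref{c1}, with $\phi$ replaced by any fixed constant. If $U$ has rank at most $R$ and $\|U-U^*\|\le c\|U^*\|$, then
\[
U^*=U\times_1(I+B_1)\cdots\times_M(I+B_M)\quad\text{with}\quad \|B_m\|\le C\|U-U^*\|/\|U^*\| .
\]
\end{enumerate}
\end{lemma}

Let $\cP$ be the set of parameters with all $\|U_k\|\le\kappa e^{2L}$. Let $\cQ$ be the cone of quadratics $b_0+\langle b,x\rangle+\langle x,Ax\rangle$ in which $b$ has rank at most $4MR$ and $A$ is a sum of at most $2M$ Kronecker products. For $M=1$ it contains all quadratics. Let $\mathcal G$ consist of the functions $g(x,z)$ that, for each value of $z$, have one of the forms
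\[
\lambda\log(p_\Theta/p^*),\qquad \lambda\log(p_\Theta/f_z^*)+y,\qquad \sum_k\tau_k\psi_k,\qquad \tau_k(|\psi_k|-y)_+ .
\]
Here $\Theta\in\cP$, $|\lambda|\le1$ and $\psi_k\in\cQ$. The number $y$ and the coefficients of the $\psi_k$ are bounded by $e^{CL}$, for a large fixed $C$.

\begin{lemma}\label{l:unif}
There is an event $\cE$ of probability at least $1-1/n$ on which all $\|X_i\|\le e^{2L}$, each cluster has at least $n/(2\phi)$ observations, and
\begin{equation}\label{eq:unif}
\E_ng\le\log\E^*e^g+C\epsilon^2\qquad\text{for all }g\in\mathcal G .
\end{equation}
\end{lemma}

We work on $\cE$ from now on. A mean step is a projection of a weighted average of the data, so $\Theta^{(t)}\in\cP$ for all $t\ge1$.

\subsection{Key technical lemmas}

\begin{lemma}[Localization]\label{l:loc}
Every $\Theta\in\cP$ satisfies the following.
\begin{enumerate}
\item[(a)] $F\le C\Lambda$ and $\Lambda\le C\max(F,1)$.
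\item[(b)] $H^2\le F+C\epsilon^2$. If $F\le L$, then $F\precsim H^2+\epsilon^2$.
\item[(c)] $|(\pi_k^+)^{1/2}-(\E^*\tau_k)^{1/2}|\le C\epsilon$.
\item[(d)] $\E_j\tau_k\le\exp\{C\Lambda-c\,\D(f_k,f_j^*)^2-c\log(1/\pi_k)\}$ for all $j,k$.
\item[(e)] There is a constant $c_1>0$ such that, if $F\le\Delta^2/C_0$ and $\psi$ is a quadratic with $\|\psi\|_{j(k)}\le1$, then
\begin{equation}\label{eq:leak}
\E_j\tau_ke^{c_1|\psi|}\le e^{-8L}\ \text{ for }j\ne j(k),\qquad \E^*\tau_ke^{c_1|\psi|}\le3 .
\end{equation}
If in addition $\psi\in\cQ$, then
\begin{equation}\label{eq:w}
\E_n\tau_k|\psi|\le C\min(1,\ L\pi_k^++\epsilon^2).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{lemma}[Derivative bound]\label{l:der}
Let $Y\sim N(0,I_d)$ and $r=\sum_ke^{u_k}$, with at most $K$ quadratics $u_k$ satisfying $\mathrm{Var}\,u_k(Y)\le CL$. Put $h^2=\E\min\{|\log r(Y)|,1\}^2$. Then
\[
\E\big\{(\cL r/r)^2+\|\nabla^2r/r\|_F^2\big\}(Y)\precsim h^2+e^{-4L}.
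\]
\end{lemma}

For the last two lemmas, fix $\Theta\in\cP$ with $F\le L$. By Condition~\ref{c2}, Lemma~\ref{l:loc}(e) applies. Define
\[
N=\{k:\delta_k^2+\log(1/\pi_k)\le C_1L\},\qquad N_j=\{k\in N:j(k)=j\}.
\]
By Lemma~\ref{l:loc}(a), (d) and (e), we can choose the constant $C_1$ so that
\begin{equation}\label{eq:far}
\E_j\tau_k\le e^{-8L}\qquad\text{whenever }k\notin N_j .
\end{equation}
In particular, no $N_j$ is empty. Put $r_j=\sum_{k\in N_j}\pi_kf_k/(\pi_j^*f_j^*)$.

When discussing cluster $j$ we use \emph{whitened coordinates} $x\mapsto(\Omega_j^*)^{1/2}x$, in which $f_j^*=N(U^*,I)$. This map preserves rank, separability and $\cQ$, and changes $\D$ by at most a constant factor. A separable precision matrix whose whitened form is within $1/4$ of $I$ in spectral norm satisfies the admissibility constraints.

For $f=N(U,\Omega^{-1})$, the derivative of $\log f$ in the direction $\dot U=V$, $\dot\Omega=\Omega E$ is
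\[
S_f(V,E)(x)=\langle x-U,\Omega V\rangle+\tfrac12\tr E-\tfrac12\langle x-U,\Omega E(x-U)\rangle .
\]
It is linear in $(V,E)$ and has mean zero under $f$. If $\D(f,f_j^*)\precsim1$, its $L^2$ norms under $f$ and under $f_j^*$ are $\precsim\|V\|+\|E\|_F$. For the mean under $f_j^*$, this uses $|\tr\{(I-\Omega)E\}|\le\|I-\Omega\|_F\|E\|_F$.

For $k\in N_j$, write $\Omega_k=I+A_k$ and define the score along the flow,
\[
\psi_k=S_{f_k}(U^*-U_k,\,-2A_k).
\]
If $M=1$, set $\tilde\psi_k=\psi_k$ and $\zeta=0$. If $M\ge2$, set
\[
\tilde\psi_k=S_{f_k}\Big(\sum_mU_k\times_mB_{k,m},\ -2\sum_mA_{k,m}\Big).
\]
Here $A_{k,m}$ and $B_{k,m}$ come from Lemma~\ref{l:geom}, whose hypotheses hold by Condition~\ref{c3}. When $U^*=0$, take $B_{k,1}=-I$ and all other $B_{k,m}=0$. Expanding the product in Lemma~\ref{l:geom}(c) shows that $\sum_mU_k\times_mB_{k,m}$ is within $C\zeta\delta_k^2$ of $U^*-U_k$. Thus $\tilde\psi_k\in\cQ$ and $\|\tilde\psi_k\|_j\precsim\delta_k$, and
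\begin{equation}\label{eq:chi}
\chi_k=\psi_k-\tilde\psi_k\quad\text{has }L^2\text{ norm}\precsim\zeta\delta_k^2\text{ under both }f_k\text{ and }f_j^* .
\end{equation}
Finally put
\[
\Psi=\sum_{k\in N}\tau_k\tilde\psi_k,\qquad W=\sum_{k\in N}\tau_k\delta_k^2,\qquad \bar H=H+\epsilon .
\]

\begin{lemma}[Ascent direction]\label{l:asc}
For $\Theta\in\cP$ with $F\le L$:
\begin{enumerate}
\item[(a)] $\|\min(|\log r_j|,1)\|_j\le C\bar H$ for every $j$;
\item[(b)] if $M\ge2$, then $\|W\|_*\precsim\bar H$;
\item[(c)] $\bar H^2\precsim(\E_n\Psi)_++\KL(\pi^+\|\pi)+\epsilon^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Gain of a sweep]\label{l:sweep}
For $\Theta\in\cP$ with $F\le L$, and for $k\in N$,
\[
\E_n\tau_k\tilde\psi_k\precsim\pi_k^+\big(\delta_k\sqrt{G_k}+G_k\big)+\epsilon^2 .
\]
\end{lemma}

\section{Proof of main results}

\subsection{Proof of Theorem~\ref{thm1}}
By \eqref{eq:gain}, every $\Theta^{(t)}$ with $t\ge1$ has $F\le L$. Fix one such iterate and let $g=F(\Theta)-F(\Theta^+)$. Put $v=\sum_{k\in N}\pi_k^+\delta_k^2$. Lemmas \ref{l:asc}(c) and \ref{l:sweep}, the Cauchy--Schwarz inequality and \eqref{eq:gain} give
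\begin{equation}\label{eq:master}
\bar H^2\precsim\sqrt{vg}+g+\epsilon^2 .
\end{equation}
We always have $v\le C_1L$. If $M\ge2$, Lemmas \ref{l:loc}(c) and \ref{l:asc}(b) give $v\precsim\E^*W+\epsilon^2\precsim\bar H$.

Let $x_t=F(\Theta^{(t)})+C\epsilon^2$. By Lemma~\ref{l:loc}(b), we can choose $C$ so that $\bar H^2/2\le x_t\precsim\bar H^2$. Since $\bar H\le3$, \eqref{eq:master} yields a number $\Gamma\precsim1$ such that
\[
x_t\ge\Gamma\epsilon^2\quad\Longrightarrow\quad x_t-x_{t+1}\ge x_t^{1+1/\nu}/\Gamma .
\]
In that case convexity of $x^{-1/\nu}$ gives $x_{t+1}^{-1/\nu}\ge x_t^{-1/\nu}+1/(\nu\Gamma)$. The sequence $x_t$ is nonincreasing, so
\[
x_{t+1}\le\max\{\Gamma\epsilon^2,(\nu\Gamma/t)^\nu\}.
\]
This proves the bound on $H$, the case $t=1$ being trivial.

Next, $\pi_k=\int\tau_kp_\Theta$ and $\int|p_\Theta-p^*|\le2H$. By \eqref{eq:leak} with $\psi=0$, the sum of $\E^*\tau_k$ over $j(k)=j$ is within $Ke^{-8L}$ of $\pi_j^*$. This completes (i). In the same way, \eqref{eq:far} gives
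\[
\sum_k\pi_k\min(\delta_k^2,1)\le\E^*W+Ke^{-8L}+2H,
\]
and (ii) follows from Lemma~\ref{l:asc}(b).

For (iii), apply \eqref{eq:unif} to $\tau_k(x)1\{z\ne j(k)\}$. Its empirical mean is at most $2e^{-8L}+C\epsilon^2$. Now sum over $k$ and use $\tau_{\hat k_i}(X_i)\ge1/K$. \qed

\subsection{Proof of Corollary~\ref{cor}}
By (ii), every retained component has $\delta_k\le1/2$. By (i), the components assigned to a given cluster have total weight at least $1/(2\phi)$, so one of them is retained. As $\Delta>2$, the groups correspond to the clusters.

The new starting point has $\Lambda\le C$. On the event $\cE$ for fits with $K^*$ components, it has $F\le C\le L$, and the preceding proof applies. Each $N_j$ is nonempty, so it is a single index $k$. Then $\log r_j$ is a quadratic with variance at least $c\delta_k^2$. Its $L^4$ and $L^2$ norms are comparable by Lemma~\ref{l:gauss}. The Paley--Zygmund inequality and Lemma~\ref{l:asc}(a) therefore give $\min(\delta_k,1)\le C\bar H$. \qed

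\subsection{Proof of Theorem~\ref{thm2}}
Let $\Theta=\Theta^{(1)}$, which lies in $\cP$ and has $F\le\Delta^2/C_0$. We show that $\Lambda(\Theta^+)\le C$. Then $F(\Theta^{(2)})\le C\le L$, and Theorem~\ref{thm1} applies from $\Theta^{(2)}$.

Fix $j$. By \eqref{eq:leak} and Lemma~\ref{l:loc}(c), some $k$ with $j(k)=j$ has $\pi_k^+\ge c$. Write $\E_w\psi=\E_n(\tau_k\psi)/\pi_k^+$. By \eqref{eq:w},
\begin{equation}\label{eq:heavy}
\E_w|\psi|\le C\|\psi\|_j\qquad\text{for all }\psi\in\cQ .
\end{equation}
It remains to show that $\delta:=\D(f_k^+,f_j^*)\le C$.

\medskip\noindent\textbf{Case $M=1$.} The sweep maximizes $Q_k$, so $\E_w\log(f_k^+/f_j^*)\ge0$. Under $f_j^*$, this log ratio has mean at most $-c\delta^2$ and standard deviation at most $C\delta$. Applying \eqref{eq:heavy} to its centered version gives $c\delta^2\le C\delta$.

\medskip\noindent\textbf{Case $M\ge2$ and $U_j^*=0$.} Use whitened coordinates. Each mean step is a projection, so its output satisfies $\langle U,\Omega U\rangle=\E_w\langle x,\Omega U\rangle\le C\|U\|$. Hence $\|U\|\le C$.

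Consider the precision step for mode $m$. Scale the factors so that $\tr\Omega_{-m}=d/d_m$; admissibility then gives $\|\Omega_{-m}\|\le C$. Let $T$ act as $\Omega_{-m}$ on the other modes and as a symmetric matrix $T_m$ on mode $m$, with $\|T_m\|_F=1$. By \eqref{eq:S} and \eqref{eq:heavy},
\[
\langle S-I,T_m\rangle=\frac{d_m}d\,\E_w\big\{\langle x-U,T(x-U)\rangle-\tr T\big\}\le C\frac{d_m}{d}\|T\|_F\le C\sqrt{d_m/d}.
\]
Thus $\|S^{-1}-I\|_F\le C\sqrt{d_m/d}\le C\eta$.

This unconstrained solution is admissible. In the original coordinates the new factor has condition number at most $2\phi^2$, so the new $\Omega$ has condition number at most $(2\phi^2)^M$. Also $\tr\{\Omega(\Omega_j^*)^{-1}\}/d\in[1/2,2]$. These two facts place its spectrum in $[1/\kappa,\kappa]$.

After the sweep, the $m$th whitened factor is proportional to a matrix within $C\sqrt{d_m/d}$ of $I$ in Frobenius norm. The last step also gives $|\tr\Omega/d-1|\le Cd^{-1/2}$. Formula \eqref{eq:orth} below now yields $\|\Omega-I\|_F\le C$. \qed

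\subsection{Proof of Theorem~\ref{thm3}}
With probability at least $1-K^*(1-\min_j\pi_j^*)^K$, every cluster contains one of $X_1,\dots,X_K$. In case (a), Gaussian concentration gives $\D(f_k,f^*_{Z_k})^2\le C(d+L)$ for all $k$, with probability at least $1-1/n$.

In case (b), condition on $Z_k$ and put $S_m=(d_m/d)(X_k)_{(m)}(X_k)_{(m)}^\top$. For a unit vector $u$, the variable $u^\top S_mu$ is a sum of $d/d_m$ independent $\chi_1^2$ variables with weights at most $Cd_m/d$. Bernstein's inequality and a net of the sphere give $\|S_m-\E S_m\|\le C\sqrt{qL/d}$ for all $k$ and $m$, with probability at least $1-1/n$. Moreover $\|X_k\|^2/d=\tr S_1/d_1$, and the true covariance equals $(\tr\E S_1/d_1)^{1-M}\bigotimes_m\E S_m$. The seed covariance is therefore within $C\sqrt{qL/d}$ of the true one in spectral norm. It is admissible, and $\D(f_k,f^*_{Z_k})^2\le CqL$.

In both cases $\Theta^{(0)}\in\cP$, and Lemma~\ref{l:loc}(a) gives $F(\Theta^{(0)})\le\Delta^2/C_0$. Theorem~\ref{thm2} holds simultaneously for all such starting points, so it applies. \qed

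\section{Proof of key technical lemmas}

\subsection{Proof of Lemma~\ref{l:loc}}
Write $p=p_\Theta$ and $r=p/p^*$. For each $j$, let $k_j$ attain the minimum in the definition of $\Lambda$.

\medskip\noindent\textbf{Part (a).} By convexity and Lemma~\ref{l:gauss},
\begin{equation}\label{eq:renyi}
\E^*r^{-a}\le\sum_j\pi_j^*\,\E_j\{f_j^*/(\pi_{k_j}f_{k_j})\}^a\le e^{C\Lambda}.
\end{equation}
Then \eqref{eq:unif} with $g=-a\log r$ gives $F\le C\Lambda$.

For the converse, let $\beta_j=\int(pf_j^*)^{1/2}\le1$. The function $g=\frac12\log(p/f_z^*)-\log\beta_z$ has $\E^*e^g=1$. Since $p^*\ge f_z^*/\phi$, we have $\E_n\log(p/f_z^*)\ge-F-\log\phi$. Each cluster has at least $n/(2\phi)$ observations, so \eqref{eq:unif} gives $\log(1/\beta_j)\le C\max(F,1)$. The claim follows from $\beta_j\le\sum_k\sqrt{\pi_k}\,e^{-c\D(f_k,f_j^*)^2}$.

\medskip\noindent\textbf{Part (b).} The first claim is \eqref{eq:unif} with $g=\frac12\log r$, because $\E^*\sqrt r=1-H^2/2$. The second uses a truncation in the manner of \cite{WS}. Let $\lambda=1/(C_2L)\le a/2$, with $C_2$ a large constant. For all $r>0$,
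\[
r^{-\lambda}-1+\lambda(r-1)\le C(\sqrt r-1)^2+r^{-a}e^{-aC_2L/2}.
\]
To check this, consider separately the ranges cut out by $e^{-C_2L}$, $1/2$ and $2$. As $\E^*r=1$, \eqref{eq:renyi} gives $\E^*r^{-\lambda}\le1+CH^2+e^{-L}$. Now apply \eqref{eq:unif} to $-\lambda\log r$.

\medskip\noindent\textbf{Part (c).} For $|\lambda|\le1$ we have $\log\E^*e^{\lambda\tau_k}\le(\lambda+\lambda^2)\E^*\tau_k$. Optimizing over $\lambda$ in \eqref{eq:unif} gives $|\pi_k^+-\E^*\tau_k|\le C\{\epsilon(\E^*\tau_k)^{1/2}+\epsilon^2\}$, which implies the claim.

\medskip\noindent\textbf{Part (d).} We have $\tau_k\le\{\pi_kf_k/(\pi_{k_j}f_{k_j})\}^{a/2}$. By Cauchy--Schwarz,
\[
(\E_j\tau_k)^2\le\E_j(\pi_kf_k/f_j^*)^a\cdot\E_j\{f_j^*/(\pi_{k_j}f_{k_j})\}^a .
\]
Lemma~\ref{l:gauss} bounds both factors, after Jensen's inequality for the first.

\medskip\noindent\textbf{Part (e).} Let $j\ne j(k)$ and $\Delta'=\D(f_j^*,f^*_{j(k)})\ge\Delta$. Since $f^*_{j(k)}$ is nearest to $f_k$, we have $\D(f_k,f_j^*)\ge\Delta'/2$. Parts (a) and (d) give $\E_j\tau_k\le e^{-c'\Delta'^2}$ for a constant $c'>0$, once $C_0$ is large. By Lemma~\ref{l:gauss} and Jensen's inequality, $\E_je^{2c_1|\psi|}\le e^{c'\Delta'^2/2}$ for small enough $c_1$. Cauchy--Schwarz and Condition~\ref{c2} now give the first bound in \eqref{eq:leak}. The second follows from it and from $\E_{j(k)}e^{c_1|\psi|}\le2$.

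Finally let $g=c_1\tau_k(|\psi|-y)_+$ with $y\ge0$. Convexity gives $e^{\tau s}\le1+\tau(e^s-1)$ for $\tau\in[0,1]$, so $\E^*e^g\le1+3e^{-c_1y}$. By \eqref{eq:unif},
\[
\E_n\tau_k|\psi|\le y\pi_k^++C(e^{-c_1y}+\epsilon^2).
\]
The choices $y=0$ and $y=L/c_1$ give \eqref{eq:w}. \qed

\subsection{Proof of Lemma~\ref{l:der}}
Let $Y'$ be an independent copy of $Y$. Put $Y_\theta=Y\cos\theta+Y'\sin\theta$, which is standard normal for real $\theta$, and
\[
\rho(\theta)=\frac{r(Y_\theta)}{r(Y)}=\sum_k\frac{e^{u_k(Y)}}{r(Y)}\,e^{u_k(Y_\theta)-u_k(Y)} .
\]
This is an entire function of $\theta$, and
\[
\rho''(0)=\{\langle Y',\nabla^2r(Y)Y'\rangle-\langle Y,\nabla r(Y)\rangle\}/r(Y).
\]
Given $Y$, this variable has mean $\cL r/r$ and variance $2\|\nabla^2r/r\|_F^2$. So it suffices to bound $\E\rho''(0)^2$.

Each $u_k(Y_\theta)$ is a trigonometric polynomial of degree two. Its nonconstant Fourier coefficients are quadratics in $(Y,Y')$, with $L^2$ norm at most $C\sqrt L$ by Minkowski's inequality. By Lemma~\ref{l:gauss}, they are all at most $CL^{3/2}$ on an event $\mathcal A$ of probability at least $1-e^{-8L}$. Take $\ell=cL^{-3/2}$ with $c$ small. On $\mathcal A$ we have $|u_k(Y_\theta)-u_k(Y)|\le1$, and hence $|\rho(\theta)|\le e$, for all complex $|\theta|\le e^3\ell$.

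Let $P$ be the Taylor polynomial of $\rho-1$ of degree $s=\lceil L\rceil\ge2$. On $\mathcal A$, Cauchy's estimates give $|P-(\rho-1)|\le Ce^{-3L}$ on $[-\ell,\ell]$. The Markov and Nikolskii inequalities for polynomials give
\[
|P''(0)|\le s^4\ell^{-2}\max_{[-\ell,\ell]}|P|\le s^4(s+1)\ell^{-2}\Big(\frac1{2\ell}\int_{-\ell}^\ell P^2\Big)^{1/2}.
\]
For real $|\theta|\le\ell$ we have $|\log\rho(\theta)|\le1$ on $\mathcal A$, so
\[
|\rho(\theta)-1|\le e\min\{|\log r(Y_\theta)|,1\}+e\min\{|\log r(Y)|,1\}.
\]
Since $P''(0)=\rho''(0)$, Fubini's theorem yields $\E\{\rho''(0)^21_{\mathcal A}\}\precsim h^2+e^{-6L}$.

Off $\mathcal A$, use $|\rho''(0)|\le\max_k(|\ddot u_k|+\dot u_k^2)$, where dots denote derivatives of $u_k(Y_\theta)$ at $\theta=0$. The right side has $L^4$ norm at most $CL$. By Cauchy--Schwarz, the complement of $\mathcal A$ contributes at most $CL^2e^{-4L}$. \qed

\subsection{Proof of Lemma~\ref{l:asc}}
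Write $p=p_\Theta$. Put $\sigma_j=\sum_{k\in N_j}\tau_k$, and $\tau_k^j=\tau_k/\sigma_j$ for $k\in N_j$.

\medskip\noindent\textbf{Step 1: reduction to one cluster.} With $\tau_j^*=\pi_j^*f_j^*/p^*$, we have
\[
\log r_j=\log(p/p^*)+\log\sigma_j-\log\tau_j^* .
\]
By \eqref{eq:far}, $\E_j(1-\sigma_j)\le Ke^{-8L}$. By Lemma~\ref{l:gauss} and Condition~\ref{c2}, $\E_j(1-\tau_j^*)\le e^{-8L}$. Now $\min(|\log y|,1)\le3|\sqrt y-1|$ for all $y>0$, and $f_j^*\le\phi p^*$. This proves (a).

Let $\xi_k$, $k\in N$, be quadratics with $\|\xi_k\|_{j(k)}\precsim1$. Then
\begin{equation}\label{eq:transfer}
\Big\|\sum_{k\in N}\tau_k\xi_k-\sum_{k\in N_j}\tau_k^j\xi_k\Big\|_j\precsim e^{-2L}.
\end{equation}
For $k\in N_j$, this follows from $|\tau_k-\tau_k^j|\le1-\sigma_j$ and H\"older's inequality. For the other $k$, it follows from \eqref{eq:leak}.

\medskip\noindent\textbf{Step 2: the flow.} Fix $j$, whiten, and use the variable $y=x-U^*$, which is standard normal under $f_j^*$. Write $r_j=\sum_{k\in N_j}e^{u_k}$ and $\mu_k=U_k-U^*$. Then
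\[
v_k:=\nabla u_k=\Omega_k\mu_k-A_ky,\qquad \nabla^2u_k=-A_k,\qquad e^{u_k}/r_j=\tau_k^j .
\]
Direct substitution gives $e^{-u_k}\cL e^{u_k}=-\tr A_k+\langle v_k,v_k-y\rangle=\psi_k$. Hence
\[
\sum_{k\in N_j}\tau_k^j\psi_k=\cL r_j/r_j=\cL\log r_j+\|\nabla\log r_j\|^2 .
\]
Gaussian integration by parts gives $\E_j\cL\log r_j=0$. Define $J=\sum_j\pi_j^*\E_j\|\nabla\log r_j\|^2$, each term in its own whitened coordinates. Lemma~\ref{l:der}, part (a) and \eqref{eq:transfer} show that $\Psi_0=\sum_{k\in N}\tau_k\psi_k$ satisfies
\begin{equation}\label{eq:psi0}
|\E^*\Psi_0-J|\precsim e^{-2L},\qquad \|\Psi_0\|_*\precsim\bar H .
\end{equation}

\medskip\noindent\textbf{Step 3: no cancellation in the Hessian.} Let $M\ge2$ and $W_j=\sum_{k\in N_j}\tau_k^j\delta_k^2$. With sums over $k\in N_j$,
\[
\frac{\nabla^2r_j}{r_j}=P-T-\sum_k\tau_k^jA_k',\qquad P=\sum_k\tau_k^jv_kv_k^\top,\qquad T=\sum_k\sum_m\tau_k^jA_{k,m}.
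\]
The matrix $P$ is positive semidefinite of rank at most $K$, so $\tr P\le\sqrt K\|P\|_F$. By Lemma~\ref{l:geom}(a),
\[
|\langle P,T\rangle|\le\tr P\,\|T\|\le\sqrt K\eta\|P\|_F\|T\|_F\le\tfrac12\|P\|_F\|T\|_F .
\]
It follows that $\|P\|_F\le2\|P-T\|_F$. With Lemma~\ref{l:geom}(b), this gives the pointwise bound
\begin{equation}\label{eq:flat}
\sum_k\tau_k^j\|v_k\|^2\le2\sqrt K\big(\|\nabla^2r_j/r_j\|_F+C\eta W_j\big).
\end{equation}

Now $\E_j\|v_k\|^2=\|\Omega_k\mu_k\|^2+\|A_k\|_F^2\ge c\delta_k^2$. The function $\|v_k\|$ is Lipschitz in $y$ with constant $\|A_k\|$, and $\|A_k\|\precsim\eta\delta_k$ by Lemma~\ref{l:geom}. Gaussian concentration and Condition~\ref{c3} give $\|v_k\|^2\ge c\delta_k^2$ for all $k\in N_j$, with a smaller $c$, outside an event of probability $e^{-8L}$. Where this holds, \eqref{eq:flat} gives $W_j\le C\|\nabla^2r_j/r_j\|_F$. Elsewhere $W_j\le C_1L$. Lemma~\ref{l:der} yields $\|W_j\|_j\precsim\bar H$, and (b) follows from \eqref{eq:transfer} with $\xi_k=\delta_k^2$.

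\medskip\noindent\textbf{Step 4: the part of the flow that leaves the model.} Let $M\ge2$, and put $\chi=\Psi_0-\Psi=\sum_{k\in N}\tau_k\chi_k$. Then $\int\chi p=\sum_k\pi_k\E_{f_k}\chi_k=0$. Truncate each $|\chi_k|$ at $CL$ times the bound in \eqref{eq:chi}. This gives $|\chi|\le\Gamma\zeta W+\chi'$ with $\Gamma\precsim1$. The remainder $\chi'\ge0$ has $L^2$ norm $\precsim e^{-2L}$ under $p^*$, by \eqref{eq:leak}, and also under $p$, by $\tau_kp=\pi_kf_k$ and Lemma~\ref{l:gauss}. Since
\[
|p-p^*|\le2\sqrt{p^*}\,|\sqrt p-\sqrt{p^*}|+(\sqrt p-\sqrt{p^*})^2
\]
and $W\le C_1L$, we obtain
\[
|\E^*\chi|\le\int|p-p^*|\,|\chi|\precsim\zeta(H\|W\|_*+H^2)+e^{-2L}.
\]
Also $\|\chi\|_*\precsim\zeta\|W\|_*+e^{-2L}$. Together with (b) and \eqref{eq:psi0}, this gives
\begin{equation}\label{eq:psi}
|\E^*\Psi-J|\precsim\zeta\bar H^2+\epsilon^2,\qquad \|\Psi\|_*\precsim\bar H .
\end{equation}
For $M=1$, \eqref{eq:psi} follows directly from \eqref{eq:psi0}.

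\medskip\noindent\textbf{Step 5: passage to the sample.} By \eqref{eq:leak} and convexity, $\E^*e^{|\Psi|/b}\le4$ for some $b$ with $1\le b\precsim1$. Let $\lambda=\epsilon/(8bL\bar H)\le1/(8bL)$. Splitting at $|\Psi|=8bL$ gives
\[
\E^*\Psi^2e^{\lambda|\Psi|}\le e\|\Psi\|_*^2+Cb^2e^{-4L}\precsim\bar H^2 .
\]
Use $e^{-s}\le1-s+s^2e^{|s|}$, and apply \eqref{eq:unif} to $-\lambda\Psi$. The result is
\begin{equation}\label{eq:emp}
\E^*\Psi-\E_n\Psi\precsim\lambda\bar H^2+\epsilon^2/\lambda\precsim\epsilon\bar H .
\end{equation}

\medskip\noindent\textbf{Step 6: entropy.} Define a joint density of $(k,x)$ that equals $\pi_j^*f_j^*\tau_k^j=\pi_kf_k/r_j$ for $k\in N_j$, and is zero for $k\notin N$. Its $x$-marginal is $p^*$. Let $\bar\pi$ be its $k$-marginal and $\bar f_k$ its conditional densities. We compare it with the joint density $\pi_kf_k(x)$. Data processing and the chain rule give
\[
H^2\le\KL(p^*\|p)\le\KL(\bar\pi\|\pi)+\sum_{k\in N}\bar\pi_k\KL(\bar f_k\|f_k).
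\]
The Gaussian logarithmic Sobolev inequality \cite{Gross} states that $\KL(\bar f\|f)\le\frac12\|\Omega^{-1}\|\,\E_{\bar f}\|\nabla\log(\bar f/f)\|^2$ when $f$ is Gaussian with precision $\Omega$. Here $\bar f_k/f_k$ is proportional to $1/r_j$, and $\sum_{k\in N_j}\bar\pi_k\bar f_k=\pi_j^*f_j^*$. So the last sum is at most $CJ$.

For the weights, $\bar\pi_k/\pi_k\le e^{C_1L}$ and $y\log y-y+1\le C(1+\log_+y)(\sqrt y-1)^2$. Also $|\bar\pi_k-\E^*\tau_k|\le Ce^{-8L}$ by \eqref{eq:far}. With Lemma~\ref{l:loc}(c),
\[
\KL(\bar\pi\|\pi)\le CL\sum_k(\sqrt{\bar\pi_k}-\sqrt{\pi_k})^2\le CL\{\KL(\pi^+\|\pi)+\epsilon^2\}.
\]
Combining these bounds with \eqref{eq:psi} and \eqref{eq:emp},
\[
\bar H^2\precsim(\E_n\Psi)_++\KL(\pi^+\|\pi)+\epsilon^2+\epsilon\bar H+\zeta\bar H^2 .
\]
The last term is absorbed by Condition~\ref{c3}, and the one before it by Young's inequality. This proves (c). \qed

\subsection{Proof of Lemma~\ref{l:sweep}}
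Let $j=j(k)$. If $\pi_k^+<\epsilon^2$, the claim follows from \eqref{eq:w}. Otherwise, with $\E_w\psi=\E_n(\tau_k\psi)/\pi_k^+$, \eqref{eq:w} gives
\begin{equation}\label{eq:w2}
\E_w|\psi|\le CL\|\psi\|_j\qquad\text{for all }\psi\in\cQ .
\end{equation}
Use whitened coordinates and drop the index $k$. It suffices to show that $\E_w\tilde\psi\precsim\delta\sqrt G+G$ for every $G>G_k$. We may assume $\delta>0$, since otherwise $\tilde\psi=0$.

\medskip\noindent\textbf{Case $M=1$.} Let $\Sigma=\Omega^{-1}$ and
\[
f_s=N\big(U+s(U^*-U),\ \Sigma+2s(I-\Sigma)\big),\qquad 0\le s\le1/2 .
\]
The admissible covariances form a convex set, so each $f_s$ is admissible. We have $\partial_s\log f_s|_{s=0}=\tilde\psi$, and $\partial_s^2\log f_s$ is a quadratic of norm $\precsim\delta^2$. The sweep maximizes $Q_k$, so $Q_k(f_s)-Q_k(f_0)\le G$. Taylor's formula and \eqref{eq:w2} give $\E_w\tilde\psi\precsim G/s+s\delta^2$. Take $s=\min(1/2,\sqrt G/\delta)$.

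\medskip\noindent\textbf{Case $M\ge2$.} If $G>1$, use $\E_w\tilde\psi\precsim\delta$. So let $G\le1$.

Each step maximizes $Q_k$ over a convex set of means or of precision matrices. On that set $Q_k$ is strongly concave with respect to $\D$, with modulus at least $c$. Hence every intermediate component $f'=N(U',\Omega'^{-1})$ of the sweep satisfies
\begin{equation}\label{eq:move}
\D(f',f)\le C\sqrt G .
\end{equation}
We bound the $2M$ summands of $\tilde\psi$ separately. Each time, $f'$ is the component just before the corresponding step.

For mean step $m$, we have $\Omega'=\Omega$. The direction $V'=U'\times_mB_m$ lies in the linear space over which the step optimizes. If $U''$ is the output of the step, then
\[
\E_wS_{f'}(V',0)=\langle U''-U',\Omega V'\rangle\le C\sqrt G\,\|V'\|\le C\delta\sqrt G .
\]
If $U^*=0$, only $m=1$ occurs, and there $f'=f$. If $U^*\ne0$, then $\|B_m\|\le C\delta$. By \eqref{eq:move}, the difference $S_{f'}(V',0)-S_f(U\times_mB_m,0)\in\cQ$ has norm $\precsim\delta\sqrt G$. In both cases \eqref{eq:w2} gives $\E_wS_f(U\times_mB_m,0)\precsim\delta\sqrt G$.

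For precision step $m$, let $E=-2A_m$, which we may assume is nonzero, and let $s=\sqrt G/\|E\|_F$. The $m$th factor has not yet been updated. So $\Omega'(I+sE)$ is symmetric and separable, and differs from $\Omega'$ only in that factor. By Lemma~\ref{l:geom} and \eqref{eq:move}, $\|\Omega'-I\|\precsim\eta$ and $\|sE\|\le\eta$. This matrix is therefore admissible. Comparing it with the maximizer gives
\[
G\ge s\,\E_wS_{f'}(0,E)+\tfrac12\{\log\det(I+sE)-s\tr E\}\ge s\,\E_wS_{f'}(0,E)-s^2\|E\|_F^2 .
\]
Hence $\E_wS_{f'}(0,E)\le2\sqrt G\|E\|_F\le C\delta\sqrt G$. The difference $S_{f'}(0,E)-S_f(0,E)$ lies in $\cQ$. It has norm $\precsim\delta\sqrt G$, by \eqref{eq:move} and $|\tr\{(\Omega'-\Omega)E\}|\le\|\Omega'-\Omega\|_F\|E\|_F$. Another use of \eqref{eq:w2} completes the proof. \qed

\section{Proof of supporting lemmas}

\subsection{Proof of Lemma~\ref{l:gauss}}
After an affine change of variables, $f=N(0,I)$ and $f'=\prod_iN(\mu_i,1/\lambda_i)$. Here $\lambda_i\in[\kappa^{-2},\kappa^2]$, and $\sum_i\{\mu_i^2+(\lambda_i-1)^2\}$ is comparable to $\delta^2$. Integration gives
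\[
\log\E_f(f'/f)^s=\frac12\sum_i\Big\{s\log\lambda_i-\log(1-s+s\lambda_i)-\frac{s(1-s)\lambda_i\mu_i^2}{1-s+s\lambda_i}\Big\}.
\]
The choices $s=1/2$ and $s=-a$ give the two moment bounds. Jensen's inequality then gives the bounds on the divergence. The variance equals $\sum_i\{\lambda_i^2\mu_i^2+(\lambda_i-1)^2/2\}$.

The bound $\E_fe^{c|\psi|}\le2$ is the usual exponential integrability of Gaussian quadratics, obtained by diagonalization. For the last claim, decrease $c$ and use H\"older's inequality in the form
\[
\E_{f'}g\le\{\E_{f'}(f'/f)^a\}^{1/(1+a)}\{\E_fg^{(1+a)/a}\}^{a/(1+a)},\qquad g\ge0 .
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{l:geom}}
For (a), write $T$ as $t_0I$ plus traceless matrices $t_m$ acting on the modes. Then $\|T\|_F^2=d(t_0^2+\sum_m\|t_m\|_F^2/d_m)$ and $\|T\|\le|t_0|+\sum_m\|t_m\|_F$. Apply Cauchy--Schwarz.

For (b), write $\Omega=a_0\bigotimes_m(I+a_m)$ with $\tr a_m=0$, and put $x_m=\|a_m\|_F^2/d_m$. The terms of the expanded product are orthogonal. So, for every separable $\Omega$,
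\begin{equation}\label{eq:orth}
\|\Omega-I\|_F^2/d=(a_0-1)^2+a_0^2\Big\{\prod_m(1+x_m)-1\Big\}.
\end{equation}
Under the hypothesis, $a_0\in[1/2,3/2]$ and $\sum_mx_m\le4\|A\|_F^2/d\le1$. Let $A_m$ act as $a_0a_m$ on mode $m$, and add $(a_0-1)I$ to $A_1$. The remaining terms involve at least two modes. Hence $\|A'\|_F^2\le Cd(\sum_mx_m)^2\le C\|A\|_F^4/d$, and $d^{-1/2}\le\eta$.

For (c), rescale and apply an invertible map of bounded condition number in each mode. This reduces the claim to $U^*=\sum_{r\le R}e_r\circ\cdots\circ e_r$. Rotations fixing $e_1,\dots,e_R$ then reduce it to the finitely many formats with all $d_m\le2R$. If $U$ is close to $U^*$, its unfoldings have rank at least $R$, so its $R$ factors in each mode are linearly independent. Thus $U$ lies in the orbit of $U^*$ under $\prod_m\mathrm{GL}(d_m)$.

An orbit of a real algebraic action is locally closed, and hence is an embedded submanifold. The orbit map is a submersion onto it, so it has a smooth local section sending $U^*$ to the identity. Therefore $U=U^*\times_1g_1\cdots\times_Mg_M$ with $\|g_m-I\|\le C\|U-U^*\|$. Take $B_m=g_m^{-1}-I$. \qed

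\subsection{Proof of Lemma~\ref{l:unif}}
Let $\mathbb B=\{\|x\|\le e^{2L}\}$. By Gaussian and binomial tail bounds, the first two assertions hold with probability at least $1-1/(2n)$.

The tensors of rank at most $C$ in the unit ball of $\R^{a_1\times\cdots\times a_M}$ have a $\theta$-net of logarithmic size $C\sum_ma_m\log(C/\theta)$. To see this, discretize the orthonormal factors and the core of a Tucker representation. A sum of boundedly many Kronecker products is a tensor of bounded rank with $a_m=d_m^2$.

On $\mathbb B$, every $g\in\mathcal G$ is bounded by $e^{CL}$. It is $e^{CL}$-Lipschitz in the means, the precision matrices, the log weights and the remaining coefficients. Log weights below $-e^{C'L}$ can be raised to that level, which changes $g$ by less than $n^{-2}$ on $\mathbb B$ if $C'$ is large. So $\mathcal G$ has a $1/(4n)$-net of logarithmic size $CqL$ in the supremum norm on $\mathbb B$.

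If $\log\E^*e^g$ exceeds the supremum of $g$ on $\mathbb B$, then \eqref{eq:unif} is trivial. For the other $g$ we have $|\log\E^*e^g|\le e^{CL}$. The corresponding functions $h=g-\log\E^*e^g$ therefore have a $1/n$-net of logarithmic size $CqL$, which can be chosen among these functions. Each member has $\E^*e^h=1$, so $\mathbb P(n\E_nh>y)\le e^{-y}$. A union bound with $y=C'qL$ gives \eqref{eq:unif} with probability at least $1-1/(2n)$. \qed

\end{document}
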